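\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Edgeworth expansions for weighted sums of Bernoulli random fields]
{Edgeworth expansions for weighted sums of Bernoulli random fields:
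non-resonant weights in place of Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study weighted sums of a functional of an i.i.d.\ field on $\Z^d$ which has
a moment of order $p>2$ and whose physical dependence measure satisfies
$\sum_j|j|^{d(p/2-1)}\delta_{j,p}<\infty$. Assuming a lower bound on the
variance and, for $p>3$, a non-resonance condition, we prove an Edgeworth
expansion whose uniform error is at most a constant times the Lyapunov ratio of
order $p$ of the weights. The exponent $d(p/2-1)$ cannot be lowered.
Non-resonance can come from the weights alone, so the field may be lattice
valued. When the spectral density is positive at the relevant frequency, we
verify it for Fourier sums outside a finite set of frequencies, and for
regression estimators with a locally smooth kernel, up to an order fixed by the
degree of the kernel.
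\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Goal of the paper}

The normalized sum of $n$ i.i.d.\ random variables with a third moment is
within $O(n^{-1/2})$ of the normal law. With a moment of order $p>3$, the
Edgeworth corrections reduce the error to $O(n^{1-p/2})$, provided that
Cram\'er's condition $\limsup_{t\to\infty}|\E e^{\ii tX_1}|<1$ holds. For
lattice variables the jumps of the distribution function forbid such an
improvement.

We study this question for the following class of random fields.

\begin{Definition}
A Bernoulli random field is a field of the form
$X_i=f((\varepsilon_{i-j})_{j\in\Z^d})$, $i\in\Z^d$, where the innovations
$\varepsilon_k$, $k\in\Z^d$, are i.i.d.\ and $f$ is real valued and measurable.
\end{Definition}

Given finitely supported real weights $b$, put
\begin{equation}\label{eq:S}
S=\sum_{i\in\Z^d}b_iX_i,\qquad\text{where}\quad\sum_{i\in\Z^d}b_i^2=1 .
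\end{equation}
Central limit theorems for such sums are in \cite{EVW,KVW}. Giraudo \cite{Gi}
obtained rates by an $m$-dependent approximation and applied them to kernel
regression. His bound uses the Lyapunov ratio of order $\min\{p,3\}$,
multiplied by a power of $m$. Our aim is the error $\sum_i|b_i|^p$ for every
$p>2$. Some smoothness is then unavoidable. Unequal weights can destroy a
lattice structure, and we show that this can replace a smoothness assumption on
the field.

For independent summands, smoothing by the weights goes back at least to
\cite{ABZ}. Klartag and Sodin \cite{KS} used it to reach the rate $1/n$ for
typical weights and for some explicit ones. The rate $(\log n)/n$ for typical
weights was proved in \cite{BCG} for symmetric isotropic vectors under a
correlation condition. Edgeworth expansions for mixing sequences are usually
derived from the conditional Cram\'er condition of G\"otze and Hipp \cite{GH};
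see \cite{La} for polynomial mixing rates.

The closest results concern $d=1$ and equal weights. Following \cite{J1,J2},
Jirak \cite{J3} proved the Berry--Esseen bound with $p\in(2,3]$ moments under
$\sum_j|j|^{1/2}\delta_{j,p}<\infty$. He left open whether the exponent
$p/2-1$ suffices when $p<3$. Jirak, Wu and Zhao \cite{JWZ} obtained the
one-term expansion for causal sequences under a summability condition with
weight $j^2$. Their error is $n^{1-p/2+o(1)}$ for $3<p<4$ and
$n^{-1}\log^5n$ for $p=4$, plus a term measuring the high frequencies of the
law of the sum.

Our proof has two parts. At low frequencies we interpolate between
approximations of $S$ on dyadic cubes. Dyadic decompositions of this kind
appear in \cite{LXW,Fi,J3}, and the local computation is a symmetrized form of
Tikhomirov's expansion \cite{Ti}. At higher frequencies we factorize the
characteristic function by conditioning, as in \cite{GH,J1}. Under our
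dependence condition, however, a direct replacement of $S$ by a finite range
sum costs too much. The main step is to use instead a H\'ajek projection
\cite{Ha} of $S$ on a sparse random set of innovations, whose density is
adapted to the frequency.

Subsection~\ref{sub:back} fixes the notation. Subsection~\ref{sub:main} states
the general theorem, its applications to regression and to Fourier sums, and
the optimality results. Section~\ref{sec:proofs} contains the proofs.

\subsection{Background}\label{sub:back}

The following notation is used in the whole paper.
\begin{enumerate}[label=(N.\arabic*)]
\item $|\cdot|$ is the supremum norm on $\R^d$, $\Phi$ is the standard normal
distribution function, and $\phi_Y(t)=\E e^{\ii tY}$.
\item For $A\subset\Z^d$, $\cF_A=\sigma(\varepsilon_k,k\in A)$, and
$\E_A=\E[\,\cdot\mid\cF_{A^c}]$ integrates out the innovations in $A$.
\item Let $(\varepsilon'_k)$ be an independent copy of $(\varepsilon_k)$. For a
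function $Y$ of the innovations, $\nabla_AY$ is $Y$ minus the variable obtained
on replacing $\varepsilon_k$ by $\varepsilon_k'$ for all $k\in A$. We write
$\nabla_k=\nabla_{\{k\}}$.
\item For $p>2$, $s$ is the largest integer strictly smaller than $p$, and
\[
\alpha=p/2-1,\qquad \rho=1/(4p^3).
\]
\item The Lyapunov ratio $L$ and the effective sample size $n\ge1$ are defined
by
\[
L=\sum_i|b_i|^p=n^{-\alpha}.
\]
For equal weights on a finite set, $n$ is the cardinality of that set.
\end{enumerate}

\begin{Definition}[\cite{Wu,EVW}]
The physical dependence measure of a Bernoulli field in $\mathbb L^p$ is
$\delta_j=\delta_{j,p}=\norm{\nabla_0X_j}_p$, $j\in\Z^d$.
\end{Definition}

Our dependence condition is
\begin{equation}\label{eq:D}
\Theta:=\sum_{j\in\Z^d}(1+|j|)^{d(p/2-1)}\delta_{j,p}<\infty .
\end{equation}
It makes the covariances summable, so that the spectral density
\[
\Gamma(\omega)=\sum_{j\in\Z^d}\Cov(X_0,X_j)\cos(j\cdot\omega)
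\]
is well defined. Let $\sigma^2=\Var S$ and let $\kappa_r(S)$ be the $r$th
cumulant of $S$. The Edgeworth approximation and its error are
\[
\Psi(x)=\sum_{l=0}^{s-2}\frac1{l!}
\Big(\sum_{r=3}^s\frac{\kappa_r(S)}{r!}\Big(-\frac{d}{dx}\Big)^r\Big)^l
\Phi\Big(\frac x\sigma\Big),\qquad
\Delta=\sup_{x\in\R}|\PP\{S\le x\}-\Psi(x)| .
\]
Thus $\Psi(x)=\Phi(x/\sigma)$ for $p\le3$, and $\Psi$ is the usual one-term
expansion for $3<p\le4$. Finally, non-resonance is measured by
\begin{equation}\label{eq:defE}
\cE(t)=\sum_{k\in\Z^d}\E\big[1-\cos(t\nabla_kS)\big].
\end{equation}
Like $\delta_j$, this quantity only involves changing one innovation at a time.
If $X_i=\varepsilon_i$, it equals $\sum_k(1-|\phi_{X_0}(tb_k)|^2)$. For equal
weights, Cram\'er's condition then says that $\cE(t)\ge cn$ for $t\ge\sqrt n$.

\subsection{Main results}\label{sub:main}

\begin{Theorem}\label{thm:main}
Let $p>2$, let $(X_i)_{i\in\Z^d}$ be a centered Bernoulli random field in
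$\mathbb L^p$ satisfying \eqref{eq:D}, and let $S$ be given by \eqref{eq:S}.
Let $\gamma>0$ and $T\ge\sqrt n$. Assume that $\sigma^2\ge\gamma$ and
\begin{equation}\label{eq:E}
\cE(t)\ge\gamma n^{1-\rho}\qquad\text{for }\sqrt n<t\le T .
\end{equation}
Then
\[
\Delta\le C\Big(\sum_{i\in\Z^d}|b_i|^p+\frac1T\Big),
\]
and $|\kappa_r(S)|\le Cn^{1-r/2}$ for $3\le r\le s$. The constant $C$ depends
only on $p$, $d$, $\Theta$ and $\gamma$.
\end{Theorem}

Condition \eqref{eq:E} is empty for $T=\sqrt n$. This gives the following
bound, with no regularity assumption on the weights.

\begin{Corollary}\label{cor:BE}
Let $2<p\le3$ and let $(X_i)$ be a centered Bernoulli field in $\mathbb L^p$
satisfying \eqref{eq:D}. If $\sigma^2\ge\gamma>0$, then
\[
\sup_{x\in\R}|\PP\{S\le\sigma x\}-\Phi(x)|\le C(p,d,\Theta,\gamma)\sum_i|b_i|^p .
\]
\end{Corollary}

\begin{Remark}
The proof of Theorem~\ref{thm:main} does not use stationarity. It only needs
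centered functions $X_i$ of independent innovations such that
$\norm{\nabla_kX_i}_p\le\delta_{i-k}$. For $d=1$ and equal weights,
Corollary~\ref{cor:BE} therefore answers the question of
\cite[Section~2.3]{J3} for the uniform bound. We do not treat the non-uniform
bound considered there. Under \eqref{eq:E}, Theorem~\ref{thm:main} has none of
the losses in the remainders of \cite{JWZ}. On the other hand, the criterion of
\cite{JWZ} is necessary and sufficient, whereas we only claim that
\eqref{eq:E} is sufficient.
\end{Remark}

In the next two theorems, \eqref{eq:E} is a consequence of the form of the
weights. Consider first the regression model
$Y_i=g(i/N)+X_i$, $i\in\{1,\dots,N\}^d$. Fix $x\in(0,1)^d$ and bandwidths
$h_N\to0$ with $H:=Nh_N\to\infty$. The kernel estimator is
\[
g_N(x)=\frac{\sum_iw_iY_i}{\sum_iw_i},\qquad
w_i=K\Big(\frac{x-i/N}{h_N}\Big).
\]
For $b=w/\norm w_{\ell^2}$ and large $N$, the variable $S/\sigma$ is $g_N(x)$,
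centered at its mean and divided by its standard deviation.

\begin{Theorem}\label{thm:reg}
Let $p>3$ and let $(X_i)$ be a centered Bernoulli field in $\mathbb L^p$
satisfying \eqref{eq:D} and $\Gamma(0)>0$. Let $K$ be bounded, compactly
supported and Riemann integrable, with integral $1$. Let $q\ge1$. Assume that,
on some open ball, $K$ is of class $C^q$ and is not a polynomial of degree less
than $q$. Then
\begin{equation}\label{eq:reg}
\Delta=O\big(H^{-d(p/2-1)}+H^{-q-d/2}\big).
\end{equation}
In particular, $\Delta=O(H^{-d(p/2-1)})$ if, on some open ball, $K$ is
$C^\infty$ and is not a polynomial.
\end{Theorem}

We turn to Fourier sums, for which the central limit theorem in dimension one
is studied in \cite{PW}. Fix $\omega\in\R^d$ and $\varphi\in\R$. Let
$w_k=\cos(k\cdot\omega+\varphi)$ for $k\in\{1,\dots,N\}^d$, let $w_k=0$
otherwise, and take $b=w/\norm w_{\ell^2}$.

\begin{Theorem}\label{thm:four}
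For each $p>3$ there is an integer $q_0(p)$ with the following property. Let
$(X_i)$ be a centered Bernoulli field in $\mathbb L^p$ satisfying \eqref{eq:D}
and $\Gamma(\omega)>0$. Assume that some coordinate of $\omega/2\pi$ is not a
fraction with denominator at most $q_0(p)$. Then
\[
\Delta=O(N^{-d(p/2-1)}).
\]
If moreover $p=4$ and no coordinate of $3\omega/2\pi$ is an integer, then
\begin{equation}\label{eq:fast}
\sup_{x\in\R}|\PP\{S\le\sigma x\}-\Phi(x)|=O(N^{-d}).
\end{equation}
\end{Theorem}

The frequencies excluded by the denominator condition form a finite set modulo
$2\pi\Z^d$, which does not depend on the field. No Diophantine condition is
needed, but the implied constants depend on $\omega$. The rate \eqref{eq:fast}
is the square of the Berry--Esseen rate.

Neither the dependence exponent nor the second term of \eqref{eq:reg} can be
improved.

\begin{Proposition}\label{prop:sharp}
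\begin{enumerate}[label=(\roman*)]
\item Let $p>2$ and $0\le a<d(p/2-1)$. There is a centered Bernoulli field with
all moments finite and $\sum_j(1+|j|)^a\delta_{j,p}<\infty$ for which the
following holds. For equal weights on $\{1,\dots,N\}^d$, we have
$\sigma^2\ge1$ and $\cE(t)\ge n/2$ for all $t\ge\sqrt n$, but $\Delta/L$ is
unbounded as $N\to\infty$.
\item In Theorem~\ref{thm:reg}, let the $X_i$ be independent symmetric signs.
Let $K$ be a polynomial of degree $q$ with rational coefficients on $[-1,1]^d$,
and zero elsewhere. Then $\Delta\ge cH^{-q-d/2}$ for all large $N$ such that
$H\in\Z$ and $Nx\in\Z^d$.
\end{enumerate}
\end{Proposition}

For instance, take $d=1$, $p=7$ and the Epanechnikov kernel. Then
Theorem~\ref{thm:reg} gives the error $O(H^{-5/2})$, and no further moment or
dependence assumption improves it.

\section{Proofs}\label{sec:proofs}

\subsection{Tools and approximation on dyadic cubes}

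We use four known facts.
\begin{enumerate}[label=(T.\arabic*)]
\item\label{T1} Martingale differences satisfy
$\norm{\sum d_j}_p^2\le(p-1)\sum\norm{d_j}_p^2$ \cite[Theorem~2.1]{Ri}.
Revealing the innovations of $A$ one at a time gives
\[
\norm{Y-\E_AY}_p\le\norm{\nabla_AY}_p\le
2\sqrt{p-1}\Big(\sum_{k\in A}\norm{\nabla_kY}_p^2\Big)^{1/2}.
\]
The same decomposition gives
$|\Cov(Y,Y')|\le\sum_k\norm{\nabla_kY}_2\norm{\nabla_kY'}_2$.
\item\label{T2} The Efron--Stein inequality \cite{St}:
$2\Var Y\le\sum_A\norm{\nabla_AY}_2^2$, where $A$ runs over a partition of
$\Z^d$.
\item\label{T3} Rosenthal's inequality \cite{Ro}: for independent $\xi_j\ge0$
and $r\ge1$,
\[
\E\Big(\sum\xi_j\Big)^r\le C_r\Big(\sum\E\xi_j\Big)^r+C_r\sum\E\xi_j^r .
\]
\item\label{T4} The smoothing inequality \cite[XVI.3]{Fe}. Let $v_T$ be the
probability density with Fourier transform $(1-|t|/T)_+$. If $F$ is a
distribution function, and $F_1$ has limits $0$ and $1$ at $-\infty$ and
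$+\infty$ and a bounded derivative, then
\[
\norm{F-F_1}_\infty\le2\norm{(F-F_1)*v_T}_\infty+8\norm{F_1'}_\infty/T .
\]
We combine it with Fourier inversion. If $F-F_1$ is integrable, of bounded
variation, with Fourier--Stieltjes transform $\psi$, and if $v\in\mathbb L^1$,
then $\norm{(F-F_1)*v}_\infty\le\int|\psi(t)\widehat v(t)/t|\,dt$.
\end{enumerate}

Until the end of Subsection~\ref{sub:proofmain} we work under the assumptions
of Theorem~\ref{thm:main}. The positive constants $c,C$ depend only on
$p,d,\Theta,\gamma$.

Let $\cQ_m$ be the partition of $\Z^d$ into dyadic cubes of side $2^m$, and let
$V_m=2^{md}$. For $Q\in\cQ_m$, let $Q^r$ be the set of points at distance at
most $r2^m$ from $Q$. The family $\cQ_m$ splits into $(2r+1)^d$ classes, in
each of which the sets $Q^r$ are disjoint. H\"older's inequality gives, for
$2\le q\le p$,
\begin{equation}\label{eq:holder}
\sum_{Q\in\cQ_m}\norm{a\one_{Q^r}}_{\ell^2}^q\le C_rV_m^{q/2-1}\norm a_{\ell^q}^q,
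\qquad\norm b_{\ell^q}^q\le n^{1-q/2}.
\end{equation}
Put $\eta_m=\sum_{|j|>2^m}\delta_j$. By \eqref{eq:D},
\begin{equation}\label{eq:eta}
\sum_{m\ge0}\eta_mV_m^\alpha\le C .
\end{equation}
For finitely supported weights $a$, define
\[
\bar a_k=\sum_i|a_i|\delta_{i-k},\qquad
\bar a^{(m)}_k=\sum_{i:|i-k|>2^m}|a_i|\delta_{i-k}.
\]
By Young's inequality, $\norm{\bar a}_{\ell^q}\le\Theta\norm a_{\ell^q}$ and
$\norm{\bar a^{(m)}}_{\ell^q}\le\eta_m\norm a_{\ell^q}$. Let
$S(a)=\sum a_iX_i$ and, for $Q\in\cQ_m$,
\[
Y_Q=\E[S(a\one_Q)\mid\cF_{Q^1}],\qquad
Z_Q=Y_Q-\sum_{Q'\in\cQ_{m-1},\,Q'\subset Q}Y_{Q'}\quad(m\ge1).
\]
These variables are centered and $\cF_{Q^1}$-measurable. Set
$S_m(a)=\sum_{Q\in\cQ_m}Y_Q$ and $R_m(a)=S(a)-S_m(a)$. Then:
\begin{enumerate}[label=(P.\arabic*)]
\item\label{P1} $\norm{\nabla_kS(a)}_p$ and $\norm{\nabla_kS_m(a)}_p$ are at
most $\bar a_k$, and $\norm{S(a)}_p\le C\norm a_{\ell^2}$.
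\item\label{P2} $\norm{Y_Q}_p\le C\norm{a\one_Q}_{\ell^2}$ and
$\norm{Z_Q}_p\le C\eta_{m-1}\norm{a\one_Q}_{\ell^2}$.
\item\label{P3} $\norm{R_m(a)}_p\le CV_m^{-\alpha}\norm a_{\ell^2}$.
\end{enumerate}
Indeed, \ref{P1} follows from Jensen's inequality and \ref{T1}. Applying
\ref{T1} to the complement of $Q^1$ gives
$\norm{S(a\one_Q)-Y_Q}_p\le C\eta_m\norm{a\one_Q}_{\ell^2}$. This yields
\ref{P2} and shows that $S_m(a)\to S(a)$ in $\mathbb L^p$. The difference
$S_m(a)-S_{m-1}(a)=\sum_QZ_Q$ splits into $3^d$ sums of independent terms, so
its norm is at most $C\eta_{m-1}\norm a_{\ell^2}$. Now \eqref{eq:eta} gives
\ref{P3}.

When the weights are not indicated, they are $b$. Since $\norm S_p\le C$ and
$\sigma^2\ge\gamma$, the functions $\Psi$ and $\Psi'$ are bounded by $C$, and
the Fourier--Stieltjes transform satisfies $|\widehat\Psi(t)|\le Ce^{-ct^2}$.
We may therefore assume that $n$ exceeds any given constant.

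A \emph{sum of level $m$} is a variable $W=(1-\lambda)S_{m-1}+\lambda S_m$ with
$0\le\lambda\le1$. It can be written $W=\sum_{Q\in\cQ_m}W_Q$, where $W_Q$ is
centered, $\cF_{Q^1}$-measurable and
$\norm{W_Q}_p\le C\norm{b\one_Q}_{\ell^2}$. By \ref{P3} we can fix $m_1\ge1$
such that every sum of level $m\ge m_1$ has variance at least $\gamma/2$. Put
\[
\cE_B(W,t)=\E[1-\cos(t\nabla_BW)]=1-\E\big|\E_Be^{\ii tW}\big|^2 .
\]
\begin{enumerate}[label=(P.4)]
\item\label{P4} Let $W$ be of level $m$, and let $\mathcal C\subset\cQ_m$ be
such that the sets $Q^2$, $Q\in\mathcal C$, are disjoint. If $B_Q\subset Q$ and
$I=\bigcup_{Q\in\mathcal C}B_Q$, then
\[
|\E_Ie^{\ii tW}|=\prod_{Q\in\mathcal C}|\E_{B_Q}e^{\ii tW}| .
\]
The factor indexed by $Q$ is $\cF_{Q^2}$-measurable, so the factors are
independent.
\end{enumerate}
This holds because every $W_{Q'}$ which involves an innovation of $Q$ is
$\cF_{Q^2}$-measurable.

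\begin{Lemma}\label{lem:decay}
There are $c_0,c_1\in(0,1)$ such that, for every sum $W$ of level $m\ge m_1$
and every $l\ge0$,
\begin{equation}\label{eq:energy}
\sum_{B\in\cQ_l}\cE_B(W,t)\ge ct^2\qquad\text{if }t^2V_l\le c_0n .
\end{equation}
If $t^2\le c_0n$, $Q_0\in\cQ_m$ and $Y$ is $\cF_{Q_0^{2s+1}}$-measurable, then
\begin{equation}\label{eq:decay}
|\E[Ye^{\ii tW}]|\le C\,\E|Y|\,\Omega_m(t),\qquad
\Omega_m(t):=\exp(-c_1\min\{t^2,n/V_m\}).
\end{equation}
\end{Lemma}

\begin{proof}
By \ref{T2}, $\sum_B\norm{\nabla_BW}_2^2\ge\gamma$. By \ref{T1}, \ref{P1} and
\eqref{eq:holder}, $\sum_B\norm{\nabla_BW}_p^p\le C(V_l/n)^\alpha$. Since
$1-\cos x\ge(x^2-|x|^p)/3$ for all real $x$, the left side of
\eqref{eq:energy} is at least $t^2(\gamma-C(t^2V_l/n)^\alpha)/3$. This proves
\eqref{eq:energy} for small $c_0$.

Now take the largest $l\le m$ with $t^2V_l\le c_0n$. In each $Q\in\cQ_m$ choose
a cube $B_Q\in\cQ_l$ maximizing $\cE_B(W,t)$. One of the $5^d$ classes
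$\mathcal C$ with disjoint sets $Q^2$ satisfies
\[
\sum_{Q\in\mathcal C}\cE_{B_Q}(W,t)\ge ct^2V_l/V_m\ge c\min\{t^2,n/V_m\}.
\]
Remove from $\mathcal C$ the cubes for which $Q^2$ meets $Q_0^{2s+1}$. The sum
decreases by at most $C$. By \ref{P4}, the left side of \eqref{eq:decay} is at
most $\E|Y|\prod_{Q\in\mathcal C}(1-\cE_{B_Q}(W,t))^{1/2}$.
\end{proof}

\subsection{Expansion of the characteristic function}

Write $\kappa(Z,W^{[r]})$ for the joint cumulant of $Z$ and $r$ copies of $W$.

\begin{Lemma}\label{lem:local}
Let $W$ be of level $m\ge m_1$, let $Q\in\cQ_m$, and let $Z\in\mathbb L^p$ be
centered and $\cF_{Q^1}$-measurable. Put $\beta=\norm{b\one_{Q^{2s}}}_{\ell^2}$.
Then $|\kappa(Z,W^{[r]})|\le C\norm Z_p\beta^r$ for $1\le r\le s-1$. For
$t^2\le c_0n$,
\[
\Big|\E[Ze^{\ii tW}]-\phi_W(t)\sum_{r=1}^{s-1}\frac{(\ii t)^r}{r!}
\kappa(Z,W^{[r]})\Big|\le C\norm Z_p|t\beta|^{p-1}\Omega_m(t).
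\]
\end{Lemma}

\begin{proof}
Let $U_1$ be the sum of the $W_{Q'}$ with $Q'\subset Q^2$. For $2\le j\le s$,
let $U_j$ be the sum of those with $Q'\subset Q^{2j}\setminus Q^{2j-2}$. Put
$U=U_1+\dots+U_s$ and $U_{s+1}=W-U$. For $1\le j\le s$ we have
$\norm{U_j}_p\le C\beta$, and
\begin{equation}\label{eq:gap}
(Z,U_1,\dots,U_{j-1})\text{ is independent of }(U_{j+1},\dots,U_{s+1}).
\end{equation}
Expand $\kappa(Z,W^{[r]})$ by multilinearity. A term containing $U_{s+1}$ omits
some $U_j$ with $j\le s$, so it vanishes by \eqref{eq:gap}. Hence
$\kappa(Z,W^{[r]})=\kappa(Z,U^{[r]})$, and the first claim follows from
H\"older's inequality.

If $|t|\beta$ exceeds a small constant, the second claim follows by bounding
each term with \eqref{eq:decay}. Otherwise $|\phi_U(t)|\ge1/2$. As
$s-1<p-1\le s$, the Taylor polynomial of degree $s-1$ approximates $e^{\ii x}$
within $C|x|^{p-1}$. Using this in the numerator and the denominator, we get
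\begin{equation}\label{eq:quot}
\frac{\E[Ze^{\ii tU}]}{\phi_U(t)}=\sum_{r=1}^{s-1}\frac{(\ii t)^r}{r!}
\kappa(Z,U^{[r]})+O(\norm Z_p|t\beta|^{p-1}).
\end{equation}
Let $(Z',U_1',\dots,U_s')$ be a copy of $(Z,U_1,\dots,U_s)$, independent of the
innovations, and put $\xi_j=e^{\ii t(U_j+U_j')}-1$. Then
\begin{equation}\label{eq:double}
\E[Ze^{\ii tW}]\phi_U(t)-\E[Ze^{\ii tU}]\phi_W(t)
=\E\Big[(Z-Z')\prod_{j=1}^s(1+\xi_j)\,e^{\ii tU_{s+1}}\Big].
\end{equation}
Insert the identity
\[
\prod_{j=1}^s(1+\xi_j)=\xi_1\cdots\xi_s+
\sum_{j=1}^s\xi_1\cdots\xi_{j-1}\prod_{j<i\le s}(1+\xi_i).
\]
By \eqref{eq:gap}, the contribution of the $j$th term of the sum has the factor
$\E[(Z-Z')\xi_1\cdots\xi_{j-1}]$. Exchanging the two copies shows that this
factor is zero. So \eqref{eq:double} equals $\E[Ye^{\ii tW}]$, where $Y$ is
$(Z-Z')\xi_1\cdots\xi_se^{-\ii tU}$ averaged over the primed variables.

Since $|\xi_j|\le2|t(U_j+U_j')|^{(p-1)/s}$, H\"older's inequality gives
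$\E|Y|\le C\norm Z_p|t\beta|^{p-1}$. Apply \eqref{eq:decay} to $Y$ and to the
constant $1$, divide \eqref{eq:double} by $\phi_U(t)$, and use \eqref{eq:quot}.
\end{proof}

\begin{Lemma}\label{lem:low}
We have $|\kappa_r(S)|\le Cn^{1-r/2}$ for $3\le r\le s$. There is a constant
$m_0>m_1$ such that, if $m\ge m_0$, $V_m\le n$ and $t^2\le c_0n$, then
\[
|\phi_{S_m}(t)-\widehat\Psi(t)|\le
CV_m^{-\alpha}t^2(1+|t|)^C\exp(-c\min\{t^2,n/V_m\}).
\]
\end{Lemma}

\begin{proof}
Put $P_W(t)=\sum_{r=2}^s\kappa_r(W)(\ii t)^r/r!$. Let
$W=S_{l-1}+\lambda\sum_{Q\in\cQ_l}Z_Q$ with $l>m_1$. Then
\[
\partial_\lambda\phi_W(t)=\ii t\sum_Q\E[Z_Qe^{\ii tW}],\qquad
\partial_\lambda\kappa_r(W)=r\sum_Q\kappa(Z_Q,W^{[r-1]}).
\]
Lemma~\ref{lem:local}, \ref{P2} and \eqref{eq:holder} give
\begin{align}
|\partial_\lambda\phi_W(t)-\phi_W(t)\partial_\lambda P_W(t)|
&\le C\eta_{l-1}V_l^\alpha L|t|^p\Omega_l(t),\label{eq:ode}\\
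|\partial_\lambda\kappa_r(W)|&\le C\eta_{l-1}(V_l/n)^{r/2-1}.\notag
\end{align}
The same lemma with $Z=Y_Q$ gives $|\kappa_r(S_{m_1})|\le Cn^{1-r/2}$. Summing
over the levels with \eqref{eq:eta}, we obtain $|\kappa_r(W)|\le Cn^{1-r/2}$
for $3\le r\le s$. The same bound follows for $S$ by \ref{P3}.

Let $\mu=\min\{\alpha,1/2\}$. If $|t|>n^{\mu/p}$, then
$1\le L|t|^{p\alpha/\mu}$. Since $L\le V_m^{-\alpha}$, the claim follows from
\eqref{eq:decay} and the bound on $\widehat\Psi$.

Assume now that $|t|\le n^{\mu/p}$. The cumulant bounds and \ref{P3} show that,
for $W$ of level $l>m_1$,
\begin{equation}\label{eq:P}
|P_W(t)+\sigma^2t^2/2|\le C+C_1t^2V_l^{-\alpha}.
\end{equation}
Choose $m_0>m_1$ such that $4C_1V_{m_0}^{-\alpha}\le\min\{c_1,\gamma/2\}$. Join
$0,S_{m_0},S_{m_0+1},\dots,S_m$ by line segments and differentiate
$\phi_We^{-P_W}$ along this path. We obtain
\begin{equation}\label{eq:path}
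\phi_{S_m}-e^{P_{S_m}}=\sum_{\text{segments}}\int_0^1e^{P_{S_m}-P_W}
(\partial_\lambda\phi_W-\phi_W\partial_\lambda P_W)\,d\lambda .
\end{equation}
On the segment of level $l\in(m_0,m]$,
\[
|e^{P_{S_m}-P_W}|\,\Omega_l(t)\le Ce^{2C_1t^2V_l^{-\alpha}}\Omega_l(t)
\le C\Omega_m(t)^{1/2}.
\]
If $t^2\le n/V_l$, the last step follows from the choice of $m_0$. Otherwise it
follows from $t^2V_l^{-\alpha}\le|t|^pn^{-\alpha}\le1$.

On the first segment, $W=\lambda S_{m_0}$. Apply Lemma~\ref{lem:local} to
$S_{m_0}$ and $Z=Y_Q$ at the frequency $\lambda t$. For large $n$, it bounds
the bracket in \eqref{eq:path} by $CL|t|^pe^{-c_1\lambda^2t^2}$. By
\eqref{eq:P}, the exponential in \eqref{eq:path} has modulus at most
$C\exp(-(1-\lambda^2)\gamma t^2/2+2C_1t^2V_{m_0}^{-\alpha})$. Their product is
at most $CL|t|^pe^{-ct^2}$. With \eqref{eq:ode} and \eqref{eq:eta}, this gives
\[
|\phi_{S_m}(t)-e^{P_{S_m}(t)}|\le CL|t|^p\exp(-c\min\{t^2,n/V_m\}).
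\]

By \ref{P3}, $|\kappa_r(S_m)-\kappa_r(S)|\le CV_m^{-\alpha}$ for $2\le r\le s$.
Hence
\[
|e^{P_{S_m}(t)}-e^{P_S(t)}|\le CV_m^{-\alpha}t^2(1+|t|)^Ce^{-ct^2}.
\]
Finally, put $P=P_S+\sigma^2t^2/2$, so that
$\widehat\Psi=e^{-\sigma^2t^2/2}\sum_{l\le s-2}P^l/l!$. We have $|P|\le C$ and
$|P|\le Cn^{-1/2}t^2(1+|t|)^s$. Since $(s-1)/2\ge\alpha$, it follows that
$|e^{P_S}-\widehat\Psi|\le CLt^2(1+|t|)^Ce^{-ct^2}$.
\end{proof}

\subsection{Projection on a sparse set of innovations}

The next lemma provides an approximation $\widetilde S$ of $S$ whose error
bound improves on \ref{P3} by a factor $\nu$, and whose conditional
characteristic function still factorizes.

\begin{Lemma}\label{lem:proj}
Let $0\le l\le m$, $m\ge m_1$ and $V_m\le n$. Put
\[
\nu=(V_l/V_m)^{1/2},\qquad\zeta=V_m^{-\alpha}\nu^{1/(p-1)},\qquad
J=\lceil p/\rho\rceil .
\]
On an extension of the probability space, there are a random variable
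$\widetilde S$, a $\sigma$-algebra $\cG$, and $\cG$-measurable variables
$G\ge0$ and $\theta(t)=\theta(-t)\in[0,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\norm{S-\widetilde S}_p\le C\nu V_m^{-\alpha}$ and $\norm G_p\le C\zeta$;
\item $\E\theta(t)^2\le C\exp\big(-c\nu^2\sum_{B\in\cQ_l}\cE_B(S_m,t)\big)$;
\item $|\E[e^{\ii t\widetilde S}\mid\cG]|\le C\theta(t)+C(|t|G)^J$;
\item $|\phi_{\widetilde S}(t)-\phi_{S_m}(t)|\le
C|t|V_m^{-\alpha}\norm{\theta(t)}_2+C|t\zeta|^p$.
\end{enumerate}
If $l=0$, we also have
\begin{equation}\label{eq:infl}
\sum_k\norm{\nabla_kR_m}_2^2\le CV_m\zeta^2 .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Construction.} Give each $Q\in\cQ_m$ a uniform label in $\{0,\dots,J\}$
and a uniformly chosen subcube $B_Q\in\cQ_l$. All these choices are independent
of each other and of the innovations. Call $Q$ \emph{selected} if its label is
nonzero and all the other cubes of $\cQ_m$ in $Q^2$ have label $0$. The sets
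$Q^1$, for $Q$ selected, are disjoint. For $1\le j\le J$, let $I_j$ be the
union of the $B_Q$ over the selected cubes with label $j$, and let
$I=\bigcup_jI_j$.

With the choices fixed, define
\[
\Pi Y=\E_IY+\sum_{j=1}^J\Pi_jY,\qquad\Pi_jY=\E_{I\setminus I_j}(Y-\E_IY),
\]
and
\[
\widetilde S=\Pi S,\qquad G=\E_I|R_m-\E_IR_m|,\qquad
\theta(t)=\max_j|\E_Ie^{\ii t\Pi_jS_m}| .
\]
Let $\cG$ be generated by the choices and the innovations outside $I$. The
operator $\Pi$ has norm at most $2J+1$ on $\mathbb L^p$. It fixes every
variable which involves at most one of the sets $I_j$. No set $Q^1$ with
$Q\in\cQ_m$ contains two selected cubes, so $\Pi S_m=S_m$.

\emph{A sampling bound.} For $l\le u\le m$, let $I^{(u)}$ be the set of points
at distance at most $2^u$ from $I$. If $\norm a_{\ell^2}\le A$ and
$\norm a_{\ell^p}^p\le A^pL$, then
\begin{equation}\label{eq:sample}
\E\norm{a\one_{I^{(u)}}}_{\ell^2}^p\le CA^p(V_u/V_m)^{p/2}.
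\end{equation}
To see this, let $B_Q'\in\cQ_u$ contain $B_Q$ and put
$\xi_Q=\norm{a\one_{(B_Q')^1}}_{\ell^2}^2$. The $\xi_Q$ are independent, and
their sum dominates $\norm{a\one_{I^{(u)}}}_{\ell^2}^2$. By \eqref{eq:holder},
\[
\sum_Q\E\xi_Q\le CA^2\frac{V_u}{V_m},\qquad
\sum_Q\E\xi_Q^{p/2}\le CA^p\frac{V_u}{V_m}V_u^\alpha L .
\]
Since $L\le V_m^{-\alpha}$, \ref{T3} gives \eqref{eq:sample}.

\emph{Proof of (i).} Fix the choices. Partition $\Z^d$ into sets
$A_1,\dots,A_J$ so that $A_j$ contains $Q^1$ for each selected $Q$ with label
$j$. Then $A_j$ is at distance more than $2^m$ from $I\setminus I_j$. The
variable $S'=\sum_j\E_{I\setminus I_j}S(b\one_{A_j})$ is fixed by $\Pi$.
Conditionally on the choices, \ref{T1} gives
\[
\norm{S-\widetilde S}_p\le(2J+2)\norm{S-S'}_p
\le C\norm{\bar b^{(m)}\one_I}_{\ell^2}.
\]
The first bound follows from \eqref{eq:sample} with $u=l$ and $A=\eta_m$.

For the second one, choose $u\in[l,m]$ with $V_u/V_m\asymp\nu^{2/(p-1)}$. This
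is possible because $\nu^2\le\nu^{2/(p-1)}\le1$. Split $b$ into its parts
inside and outside $I^{(u)}$. Use \ref{P3} for the former, and \ref{T1} with
\ref{P1} for the latter. Conditionally on the choices,
\[
\norm{R_m-\E_IR_m}_p\le CV_m^{-\alpha}\norm{b\one_{I^{(u)}}}_{\ell^2}
+C\norm{\bar b^{(u)}\one_I}_{\ell^2}.
\]
By \eqref{eq:sample},
$\norm G_p\le CV_m^{-\alpha}(V_u/V_m)^{1/2}+C\nu V_u^{-\alpha}\le C\zeta$.

The same splitting around a single site $k$ gives
\[
\norm{\nabla_kR_m}_2\le
CV_m^{-\alpha}\Big(\sum_{|i-k|\le2^u}b_i^2\Big)^{1/2}+2\bar b_k^{(u)} .
\]
The sum of the squares is at most $C(V_m^{-2\alpha}V_u+V_u^{-2\alpha})$. If
$l=0$, then $\nu=V_m^{-1/2}$, and we get \eqref{eq:infl}.

\emph{Proof of (ii).} Fix $t$ and $j$, and abbreviate $\cE_B=\cE_B(S_m,t)$.
Choose a class $\mathcal C\subset\cQ_m$ with disjoint sets $Q^2$ whose subcubes
carry at least a fraction $5^{-d}$ of $\sum_{B\in\cQ_l}\cE_B$. Since
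$\Pi S_m=S_m$, we have $|\E_Ie^{\ii t\Pi_jS_m}|=|\E_{I_j}e^{\ii tS_m}|$. By
Jensen's inequality and \ref{P4}, the second moment of this variable given the
choices is at most
\[
\prod_{Q\in\mathcal C}
\big(1-\cE_{B_Q}\one\{Q\text{ is selected with label }j\}\big).
\]
The factors are independent. Their means are
$1-(J+1)^{-5^d}\nu^2\sum_{B\subset Q}\cE_B$, which proves (ii).

\emph{Proof of (iii) and (iv).} Given $\cG$, the variables $\Pi_jY$ are
independent, so
\[
\E[e^{\ii t\Pi Y}\mid\cG]=e^{\ii t\E_IY}\prod_{j=1}^J\E_Ie^{\ii t\Pi_jY}.
\]
The $j$th factors for $Y=S$ and $Y=S_m$ differ by at most
$y=\min\{2,|t|G\}$. Hence the product for $Y=S$ has modulus at most
$(\theta(t)+y)^J$, which gives (iii). The two conditional characteristic
functions differ by at most
\[
|t\,\E_IR_m|\theta(t)+Jy(\theta(t)+y)^{J-1}
\le C|t|\theta(t)(|\E_IR_m|+G)+C(|t|G)^p .
\]
Taking expectations and using \ref{P3} and (i) gives (iv).
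\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proofmain}

The cumulant bounds are part of Lemma~\ref{lem:low}. Let $F$ be the
distribution function of $S$. Fix a real even Schwartz function $\chi$ whose
Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put
\[
\chi_M(x)=M\chi(Mx),\qquad\tau=\sqrt{c_0}\,n^{\min\{\alpha,1/2\}} .
\]
Note that $L\tau\le1$.

\emph{Step 1: one band of frequencies.} Let $1\le M\le\tau$ and
$\Lambda=M^{4\rho}$. Take the largest $l$ with $V_lM^2\le c_0n$, and the
largest $m$ with $V_m\Lambda\le n$. Then $l\le m$, and $m\ge m_0$ for large
$n$. Let $\widetilde S$ be given by Lemma~\ref{lem:proj}, with distribution
function $\widetilde F$. We have $\nu\asymp\Lambda^{1/2}/M$ and
$V_m^{-\alpha}\asymp\Lambda^\alpha L$. Hence
\begin{equation}\label{eq:sizes}
M\norm{S-\widetilde S}_p\le C\Lambda^{(p-1)/2}L,\qquad
\zeta\le C\Lambda^{(p-1)/2}LM^{-1/(p-1)}.
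\end{equation}
By the choice of $\rho$, $\Lambda^{p(p-1)/2}\le M^{1/(2p)}$ and
$\Lambda^{(p-1)/2}\le M^{1/8}$.

We first compare $F$ and $\widetilde F$. A primitive $\psi$ of $\chi$ or of
$\chi_{1/2}$ satisfies
\[
|\psi(y+z)-\psi(y)|\le C|z|(1+y^2)^{-1}+C|z|^p .
\]
Take $y=M(x-S)$ and $z=M(S-\widetilde S)$. The probability that $S$ lies in a
given interval of length $1/M$ is at most $C/M+2\Delta$. Therefore
\[
\norm{(1+y^2)^{-1}}_{p/(p-1)}\le C(M^{-1}+\Delta)^{1-1/p}
\le CM^{1/2}(M^{-1}+\Delta).
\]
H\"older's inequality, \eqref{eq:sizes} and $L\le1/M$ now give
\begin{equation}\label{eq:pert}
\norm{(F-\widetilde F)*\chi_M}_\infty+\norm{(F-\widetilde F)*\chi_{M/2}}_\infty
\le CL(M^{-3/8}+M^{5/8}\Delta).
\end{equation}

Next let $M/4\le|t|\le M$. By \eqref{eq:energy} and Lemma~\ref{lem:proj}(ii),
$\norm{\theta(t)}_2\le Ce^{-c\Lambda}$. Since $(ML)^p\le ML$, \eqref{eq:sizes}
gives $(M\zeta)^p\le CLM^{1/(2p)-1/(p-1)}$. Lemmas~\ref{lem:low} and
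\ref{lem:proj}(iv) thus yield
\[
|\phi_{\widetilde S}(t)-\widehat\Psi(t)|\le CLM^Ce^{-c\Lambda}+C(M\zeta)^p
\le CLM^{-1/(2p)}.
\]
The Fourier transform of $\chi_M-\chi_{M/2}$ is supported in this range of $t$.
By inversion and \eqref{eq:pert},
\begin{equation}\label{eq:band}
\norm{(F-\Psi)*(\chi_M-\chi_{M/2})}_\infty\le CL(M^{-1/(2p)}+M^{5/8}\Delta).
\end{equation}

\emph{Step 2: all frequencies below $\tau$.} Use \ref{P3} and
Lemma~\ref{lem:low} with the largest $m$ such that $V_m\le n$. They give
$|\phi_S(t)-\widehat\Psi(t)|\le CL|t|$ for $|t|\le1$. Hence
$\norm{(F-\Psi)*\chi_M}_\infty\le CL$ for $M\le1$. Summing \eqref{eq:band} over
$M=2^{-j}\tau\ge1$, we obtain
\begin{equation}\label{eq:below}
\norm{(F-\Psi)*\chi_\tau}_\infty\le CL+CL^{3/8}\Delta .
\end{equation}
Since $v_{\tau/2}=\chi_\tau*v_{\tau/2}$, \ref{T4} gives
$\Delta\le CL+CL^{3/8}\Delta+C/\tau$. For large $n$ the middle term is at most
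$\Delta/2$. This proves the theorem if $p\le3$ or $T\le2\sqrt n$.

\emph{Step 3: frequencies above $\tau$.} In the remaining case $p>3$, and we
may assume that $2\sqrt n\le T\le n^\alpha$. Use the objects of Step~1 with
$M=\tau=\sqrt{c_0n}$. Then $l=0$, $V_m\asymp n^{1-2\rho}$ and
\begin{equation}\label{eq:zeta}
\zeta\le CLn^{\rho(p-1)-1/(2p-2)} .
\end{equation}
For positive integers $r$,
\begin{equation}\label{eq:mult}
\cE(rt)\le r^2\cE(t).
\end{equation}
So \eqref{eq:E} implies $\cE(t)\ge cn^{1-\rho}$ on all of $[\tau/2,T]$. The
function $\sqrt{1-\cos x}$ is $1$-Lipschitz. By Minkowski's inequality,
\eqref{eq:infl} and \eqref{eq:zeta}, for $t\in[\tau/2,T]$,
\[
\Big(\sum_k\cE_{\{k\}}(S_m,t)\Big)^{1/2}\ge\cE(t)^{1/2}-CT\sqrt n\,\zeta
\ge cn^{(1-\rho)/2}.
\]
Here we used $TL\le1$ and $\rho p<1/(2p-2)$. Lemma~\ref{lem:proj}(ii) gives
\begin{equation}\label{eq:theta}
\E\theta(t)\le C\exp(-cn^\rho),\qquad\tau/2\le t\le T .
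\end{equation}

Let $F_\cG$ be the conditional distribution function of $\widetilde S$ given
$\cG$, and let $\Xi=F_\cG-F_\cG*\chi_\tau$. We smooth at the random frequency
$T'=\min\{T,n^{-\rho}/G\}$. The transform of $\Xi$ vanishes on
$[-\tau/2,\tau/2]$, so Lemma~\ref{lem:proj}(iii) yields
\[
\norm{\Xi*v_{T'}}_\infty\le C\int_{\tau/2}^T\theta(t)\frac{dt}t+Cn^{-\rho J}.
\]
The derivative of $F_\cG*\chi_\tau$ is bounded by $C\tau$. On the event
$\{T'<T\}=\{n^\rho TG>1\}$, \ref{T4} therefore gives
\[
\norm{\Xi*v_T}_\infty\le\norm\Xi_\infty
\le2\norm{\Xi*v_{T'}}_\infty+C\tau n^\rho G .
\]
By \eqref{eq:zeta} and $TL\le1$,
\[
\tau n^\rho\,\E[G\one\{n^\rho TG>1\}]\le\tau n^{\rho p}T^{p-1}\E G^p
\le CLn^{\rho p^2-1/(2p-2)}\le CL .
\]
Together with \eqref{eq:theta} and $\rho J\ge p$, these bounds show that
\begin{equation}\label{eq:above}
\norm{(\widetilde F-\widetilde F*\chi_\tau)*v_T}_\infty
\le\E\norm{\Xi*v_T}_\infty\le CL .
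\end{equation}

We also have $\norm{\Psi-\Psi*\chi_\tau}_\infty\le Ce^{-cn}$. Combining this
with \eqref{eq:pert}, \eqref{eq:below}, \eqref{eq:above} and \ref{T4}, we get
\[
\norm{\widetilde F-\Psi}_\infty\le CL+CL^{3/8}\Delta+C/T .
\]
Finally,
$\Delta\le\norm{\widetilde F-\Psi}_\infty+CL+\PP\{|S-\widetilde S|>L\}$. By
\eqref{eq:sizes}, the last probability is at most $Cn^{1/(4p)-p/2}\le CL$.
Absorbing the term $CL^{3/8}\Delta$ completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:reg} and \ref{thm:four}}

Constants may now depend on the field and on $K$, $q$ or $\omega$, and $N$ is
large. In the regression case we set $\omega=0$. In the Fourier case we take
$q_0(p)=\lceil2\pi4^{\alpha/\rho}\rceil$ and assume that the denominator
condition holds for the first coordinate. In both cases $w$ is bounded, and
\begin{equation}\label{eq:weights}
\norm w_{\ell^2}^2\asymp n,\qquad
\sum_kb_kb_{k+j}\to\cos(j\cdot\omega)\quad\text{for each }j.
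\end{equation}
For the kernel this follows from Riemann integrability, and $n\asymp H^d$. For
Fourier sums it follows from $2\omega_1\notin2\pi\Z$, and $n\asymp N^d$.

Put $D_j=\nabla_0X_j$. Then $\sum_j|D_j|<\infty$ almost surely, and $\nabla_kS$
has the law of $\sum_jb_{k+j}D_j$. By \eqref{eq:weights} and dominated
convergence,
\[
\sigma^2\to\Gamma(\omega)>0,\qquad
\sum_k\norm{\nabla_kS}_2^2\to\E\Big|\sum_je^{\ii j\cdot\omega}D_j\Big|^2 .
\]
By \ref{T2}, the second limit is positive. Hence there is $\beta\in(0,1)$ such
that, for all large $R$, the event
\[
\mathcal A_R=\Big\{\Big|\sum_{|j|\le R}e^{\ii j\cdot\omega}D_j\Big|\ge\beta,\
\sum_j|D_j|\le1/\beta\Big\}
\]
has probability at least $c$.

We check \eqref{eq:E} by differencing the weights, in the manner of Weyl and
van der Corput. For $\mathbf e\in\Z^d$, let
$\partial_{\mathbf e}w_k=w_{k+\mathbf e}-w_k$. We apply $r$ times the
inequality $1-\cos(y-z)\le2(1-\cos y)+2(1-\cos z)$, and then drop the terms
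with $|j|>R$. For $0<t\le n^\alpha$, $u=t/\norm w_{\ell^2}$, $R\asymp n^{1/d}$
and every finite set $A$, this gives
\begin{equation}\label{eq:weyl}
\cE(t)\ge4^{-r}\sum_{k\in A}\Big(\E\Big[1-\cos\Big(u\sum_{|j|\le R}
\partial_{\mathbf e}^rw_{k+j}D_j\Big)\Big]-C2^rn^{-1/2}\Big).
\end{equation}
The error term comes from $u\le Cn^{\alpha-1/2}$ and
$\sum_{|j|>R}\delta_j\le Cn^{-\alpha}$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
A nonzero polynomial cannot vanish on $\Z^d$. So there are a point $z_*$ of the
ball and $\mathbf v\in\Z^d$ such that the directional derivative
$K_q=(\mathbf v\cdot\operatorname{grad})^qK$ has a nonzero value $\ell$ at
$z_*$. Choose $r_0>0$ so that the cube $\{|z-z_*|\le3r_0\}$ lies in the ball and
$|K_q-\ell|\le|\ell|\beta^2/2$ on it. Put
\[
R=r_0H,\qquad A=\{k:|(Nx-k)/H-z_*|\le r_0\},\qquad C_2=2|\ell|/\beta .
\]
The set $A$ has at least $cn$ points.

Let $a$ be an integer with $1\le a\le r_0H/(q|\mathbf v|)$. For $k\in A$ and
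$|j|\le R$, the mean value theorem gives
$\partial_{a\mathbf v}^qw_{k+j}=(-a/H)^qK_q(z)$ for some $z$ in the above cube.
On $\mathcal A_R$, therefore,
\[
\frac{|\ell|\beta}2\Big(\frac aH\Big)^q\le
\Big|\sum_{|j|\le R}\partial_{a\mathbf v}^qw_{k+j}D_j\Big|
\le C_2\Big(\frac aH\Big)^q .
\]
Suppose that $u_0\le u\le H^q/C_2$, where $u_0$ is a large constant. Then
$a=\lfloor H(C_2u)^{-1/q}\rfloor$ is in the allowed range. With $r=q$ and
$\mathbf e=a\mathbf v$, the argument of the cosine in \eqref{eq:weyl} has
modulus in $[c,1]$ on $\mathcal A_R$. Hence $\cE(t)\ge cn$ for
\[
C\sqrt n\le t\le T:=c\min\{n^\alpha,H^{q+d/2}\}.
\]
Since $T/\sqrt n\to\infty$, \eqref{eq:mult} extends this bound to
$\sqrt n<t\le T$. Theorem~\ref{thm:main} gives \eqref{eq:reg}. For the last
assertion, choose $q$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
By Dirichlet's approximation theorem there is an integer $1\le a\le q_0(p)$
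such that $z=e^{\ii a\omega_1}-1$ satisfies $|z|\le4^{-\alpha/\rho}$. The
assumption on $\omega_1$ ensures that $z\ne0$.

Let $\sqrt n<t\le n^\alpha$, so that $c\le u\le n^\alpha$. Let $r\ge0$ be the
least integer with $u|z|^r\le\beta$. By minimality, $u|z|^r\ge c$ and
$4^r\le Cn^\rho$. Take $\mathbf e=(a,0,\dots,0)$, $R=N/4$ and
$A=[N/3,2N/3]^d\cap\Z^d$. Since $r=O(\log N)$, all the weights occurring in
\eqref{eq:weyl} have their index in $\{1,\dots,N\}^d$. The argument of the
cosine is thus
\[
y_k=\operatorname{Re}\Big(uz^re^{\ii(k\cdot\omega+\varphi)}
\sum_{|j|\le R}e^{\ii j\cdot\omega}D_j\Big).
\]
On $\mathcal A_R$ we have $|y_k|\le1$. We also have
$\sum_{k\in A}y_k^2\ge cN^d$ there, because $2\omega_1\notin2\pi\Z$. Since
$2^rn^{-1/2}\to0$, \eqref{eq:weyl} gives
$\cE(t)\ge c4^{-r}n\ge cn^{1-\rho}$. Theorem~\ref{thm:main} with $T=n^\alpha$
proves the first claim.

For \eqref{eq:fast} it suffices to show that $\kappa_3(S)=O(N^{-3d/2})$. Put
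$\lambda_j=\sum_k\delta_k\delta_{k+j}$. For $p=4$, \eqref{eq:D} gives
$\sum_j(1+|j|)^d\lambda_j\le\Theta^2$. The covariance bound in \ref{T1} gives
\[
|\E[X_0X_jX_l]|=|\Cov(X_0X_j,X_l)|\le C(\lambda_l+\lambda_{l-j}).
\]
Up to a permutation and a translation, $0$ and $j$ are the closest two of the
three points. Therefore
\[
\sum_{j,l}|\E[X_0X_jX_l]|\le
C\sum_{|j|\le\min\{|l|,|l-j|\}}(\lambda_l+\lambda_{l-j})<\infty .
\]
Moreover, $\sum_kw_kw_{k+j}w_{k+l}$ is a combination, with bounded
coefficients, of sums of $e^{\pm\ii k\cdot\omega}$ and
$e^{\pm3\ii k\cdot\omega}$ over a box. As no coordinate of $3\omega$ lies in
$2\pi\Z$, it is bounded uniformly in $j$, $l$ and $N$. Hence
$|\E S^3|\le C\norm w_{\ell^2}^{-3}\le CN^{-3d/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) We use Hermite polynomials of dyadic moving averages, as Jirak does for the
third and fourth cumulants in \cite[Section~3]{J3}. Fix $a<a'<d\alpha$. Let
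$\varepsilon_k=(\xi_k,\xi_k^*)$ be standard Gaussian in $\R^2$, let
$\mathrm{He}_s$ be the monic Hermite polynomial of degree $s$, and put
\[
X_i=\xi_i+\xi_i^*+\sum_{l\ge0}2^{-la'}V_l^{-1/2}\mathrm{He}_s(G_{l,i}),\qquad
G_{l,i}=V_l^{-1/2}\sum_{j\in\{0,\dots,2^l-1\}^d}\xi_{i+j}.
\]
For every finite $r\ge2$ and $j\ne0$,
$\delta_{j,r}\le C_r\sum_{l:2^l>|j|}2^{-la'}V_l^{-1}$. Hence
$\sum_j(1+|j|)^a\delta_{j,r}<\infty$. By \ref{T1}, each moment of $S$ is
bounded uniformly in $N$. Here $n=N^d$, and the independent Gaussian part
$\xi^*$ gives $\sigma^2\ge1$ and $\cE(t)\ge n(1-e^{-t^2/n})$.

Let $N=2^m$ and $G_*=N^{-d/2}\sum_{i\in\{1,\dots,N\}^d}\xi_i$. By the diagram
formula, joint cumulants of Hermite polynomials of nonnegatively correlated
standard Gaussian variables are nonnegative. Expand $\kappa_{s+1}(S)$ by
multilinearity, and keep only the cumulants of $\mathrm{He}_s(G_{m,i})$ with
$s$ copies of $G_*$. This gives
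\[
\kappa_{s+1}(S)\ge s!\,N^{-a'-d}\sum_{i\in\{1,\dots,N\}^d}\Cov(G_{m,i},G_*)^s
\ge cN^{-a'}.
\]
On the other hand, $\widehat\Psi$ and $e^{P_S}$ have the same Taylor
coefficients at $0$ up to order $s+1$. Hence
$\kappa_{s+1}(S)=\int x^{s+1}\,d(F-\Psi)(x)$. For every $r$,
\[
|F(x)-\Psi(x)|\le\min\{\Delta,C_r(1+|x|)^{-r}\}.
\]
Integration by parts gives $\kappa_{s+1}(S)\le C_\beta\Delta^\beta$ for every
$\beta\in(0,1)$. Choosing $\beta>a'/(d\alpha)$, we get
$\Delta/L\ge cN^{d\alpha-a'/\beta}\to\infty$.

(ii) There is a fixed positive integer $k_0$ such that all the numbers
$k_0H^qw_i$ are integers. So $F$ is constant on the interval
$(0,k_0^{-1}H^{-q}\norm w_{\ell^2}^{-1})$, whose length is of order
$H^{-q-d/2}$. Since $\sigma=1$ and $\kappa_r(S)\to0$ for $3\le r\le s$, we have
$\Psi'\ge c$ on this interval. Hence $\Delta\ge cH^{-q-d/2}$. \qed

\end{document}
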